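\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{The best asymptotic constant of reversible MCMC integration for functions with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p\in(1,2)$ we consider the absolute mean error of Markov chain Monte Carlo (MCMC) integration in the worst case over the unit ball of $L^p$.
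For a reversible chain with spectral gap at least $1/s$, where $s\geq 1$, and with initial density in $L^{p/(p-1)}$, we prove that the error after $n$ steps is at most $\gamma_p(s/n)^{1-1/p}$ plus an explicit term of higher order in $s/n$.
The constant $\gamma_p$ is given in terms of Bessel functions, and no smaller constant works for all $s$: an independence Metropolis sampler with atomless target and maximal weight $s$ has error at least $(\gamma_p-o(1))((s-1)/n)^{1-1/p}$ as $n\to\infty$.
For $p\leq 3/2$ we show by an example that the upper bound fails without reversibility.
\end{abstract}

\noindent
\textbf{Classification:} 65C05; 60J22; 60E15

\section{Introduction}

Suppose that the integral $\pi(f)=\int_\cX f\,\dd\pi$ with respect to a probability measure $\pi$ is to be computed.
An MCMC method runs a Markov chain $(X_n)_{n\in\N}$, with a $\pi$-invariant kernel $K$ and initial distribution $\nu$, and returns
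\[
S_nf=\frac1n\sum_{j=1}^n f(X_j).
\]
We fix $p\in(1,2)$ and set $q=p/(p-1)$.
A function in $L^p(\pi)$ may have infinite variance, so we measure the quality of $S_n$ by the worst case absolute mean error
\[
e_n(K,\nu)=\sup_{\norm{f}_{L^p(\pi)}\leq1}\E_\nu\left\vert S_nf-\pi(f)\right\vert .
\]

Rudolf and Schweizer \cite{RS15} obtained the rate $n^{-1/q}$ for reversible uniformly ergodic chains, and came arbitrarily close to this exponent under a spectral gap.
Hofstadler \cite[Theorem 2.3]{Hof24} removed the loss.
If the inverse of $\Id-K$ on the centred functions in $L^2(\pi)$ has norm at most $s$, then
\begin{equation}\label{equ:hofstadler}
e_n(K,\nu)\leq 2^{2/p-1}M_q\left(\frac{8s^2}{n}\right)^{1/q},
\qquad M_q=\norm{\frac{\dd\nu}{\dd\pi}}_{L^q(\pi)} .
\end{equation}
By the general lower bounds in \cite{Nov88,Hei94} the power of $n$ is optimal, but those bounds say nothing about the role of the chain.
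The interpolation argument behind \eqref{equ:hofstadler} gives $s$ in place of $s^2$ if one inserts a better variance bound, such as that of \cite{Cha23} on finite state spaces.
For reversible chains the classical variance bound, see \cite{Rud12}, leads in this way to $2^{1/p}M_q(s/n)^{1/q}$.

In this note we determine how far the leading term can be reduced for reversible chains.
With the modified Bessel functions $I_0$ and $I_1$, let
\begin{equation}\label{equ:gamma}
\gamma_p=\max_{\lambda>0}\;2\lambda^{1/q}e^{-2\lambda}\bigl(I_0(2\lambda)+I_1(2\lambda)\bigr).
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} imply that for atomless $\pi$, $M_q<\infty$ and $s\geq1$,
\begin{equation}\label{equ:summary}
\gamma_p\,(s-1)^{1/q}\leq\sup_K\,\limsup_{n\to\infty}\,n^{1/q}e_n(K,\nu)\leq\gamma_p\,s^{1/q},
\end{equation}
where $K$ ranges over the reversible kernels that satisfy the assumption of \eqref{equ:hofstadler}.
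Hence $\gamma_p$ is the smallest constant for which the upper bound holds for all $s$.
The lower bound is not confined to artificial chains: it holds for every independence Metropolis sampler with maximal weight $s$.

Sharp constants have been studied in several neighbouring problems.
Math\'e \cite{Mat95} found the optimal mean squared error of Monte Carlo integration on $L^2$, and Li and Prokhorov \cite{LP24} study the largest absolute mean error for independent samples with given variance.
Le\'on and Perron \cite{LP04} showed that chains with two states are extremal for Hoeffding's inequality among reversible chains with a given gap.
Our result is an analogue of theirs for heavy tails, where exponential moments are not available.
Stable limit theorems under a spectral gap, see \cite{JKO09,EJV18}, concern one fixed $f$ with regularly varying tails.
We are not aware of an earlier result that identifies the constant in \eqref{equ:summary}.

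The upper bound is proved in three steps.
First, the chain is replaced by a Poisson number of independent blocks of geometric length.
Second, after exponential holding times are inserted, reversibility makes each block sum a mixture of exponential distributions, and the gap controls its $p$-th moment.
Third, we maximise the absolute mean over all centred compound Poisson variables with such jumps and a given $p$-th moment of the jump measure.
This extremal problem is the main point of the note.
Proposition \ref{prop:extremal} shows that its solution has exponential jumps of a single scale and a single sign.

Section \ref{sec:bounds} contains the setting and the results, and Section \ref{sec:proofs} the proofs.

\section{Sharp error bounds for MCMC integration}\label{sec:bounds}

Let $\cX$ be a Polish space with its Borel $\sigma$-algebra, and let $K$ be a Markov kernel with invariant distribution $\pi$.
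Under $\Prob_\nu$ the chain has kernel $K$ and $X_1\sim\nu$.
We write $\norm{\cdot}_r$ for the norm of $L^r(\pi)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$.
The kernel acts as a contraction on every $L^r(\pi)$, and it is reversible if it is self-adjoint on $L^2(\pi)$.
Let $\Pi f=\pi(f)$ and $L^2_0(\pi)=\{f\in L^2(\pi)\colon\pi(f)=0\}$.
Throughout, $p\in(1,2)$ and $q=p/(p-1)$.
As $\pi$ is taken, the number $3.14\ldots$ is denoted by $\varpi$.

We work under the condition of \cite{Hof24}, with the normalisation $s\geq1$.

\begin{assumption}\label{ass:gap}
The operator $\Id-K$ is invertible on $L^2_0(\pi)$, and $s\in[1,\infty)$ is such that
\[
\norm{(\Id-K)^{-1}}_{L^2_0(\pi)\to L^2_0(\pi)}\leq s .
\]
\end{assumption}

For reversible $K$ this means that the spectrum on $L^2_0(\pi)$ lies in $[-1,1-1/s]$.
Our main result is the following bound.

\begin{thm}\label{thm:upper}
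Let $K$ be reversible and satisfy Assumption \ref{ass:gap}, and let $\nu\ll\pi$ with $M_q=\norm{\dd\nu/\dd\pi}_q<\infty$.
Then, for all $n\in\N$,
\[
e_n(K,\nu)\leq\left(\gamma_p+32M_q\Bigl(\frac sn\Bigr)^{\delta}\right)\Bigl(\frac sn\Bigr)^{1/q},
\qquad\text{where }\delta=\frac{2-p}{2q}.
\]
\end{thm}

The corresponding lower bound only requires the chain to stay put with a given probability on some set of positive measure.

\begin{thm}\label{thm:lower}
Let $\pi$ be atomless, let $K$ satisfy Assumption \ref{ass:gap}, and let $\nu\ll\pi$.
Suppose that $r\in(0,1)$ and that $H=\{x\colon K(x,\{x\})\geq r\}$ has $\pi(H)>0$.
Then
\[
\liminf_{n\to\infty}\,n^{1/q}e_n(K,\nu)\geq\gamma_p\Bigl(\frac r{1-r}\Bigr)^{1/q}.
\]
\end{thm}

Taking $K=(1-1/s)\Id+\Pi/s$ we obtain \eqref{equ:summary}.
The two bounds also fit together for standard Metropolis algorithms.

\begin{cor}\label{cor:metropolis}
Let $\pi$ be atomless and $M_q<\infty$. Consider one of the following situations.
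\begin{enumerate}
\item[(a)] $K$ is the independence Metropolis sampler with proposal $\mu$, the weight $w=\dd\pi/\dd\mu$ is bounded, and $s_*=\operatorname{ess\,sup}w$.
\item[(b)] $K$ is reversible and satisfies Assumption \ref{ass:gap}, it differs from multiplication by $K(x,\{x\})$ by a compact operator on $L^2(\pi)$, and $1/s_*=\operatorname{ess\,inf}_x\,(1-K(x,\{x\}))$.
\end{enumerate}
Then $s_*<\infty$ and
\[
\gamma_p(s_*-1)^{1/q}\leq\liminf_{n\to\infty}n^{1/q}e_n(K,\nu)\leq\limsup_{n\to\infty}n^{1/q}e_n(K,\nu)\leq\gamma_p\,s_*^{1/q}.
\]
\end{cor}

The compactness condition in (b) holds for a Metropolis--Hastings algorithm with a bounded proposal density and a target density on a bounded subset of $\R^d$, since the accepted moves then form a Hilbert--Schmidt operator.
In that case the asymptotic error is governed by the smallest acceptance probability, however small the spectral gap is.

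Unlike \eqref{equ:hofstadler}, Theorem \ref{thm:upper} requires reversibility.
At least for $p\leq3/2$ this cannot be avoided.

\begin{prop}\label{prop:nonreversible}
For $p\in(1,3/2]$ there are a non-reversible kernel $K$ and a number $s$ such that Assumption \ref{ass:gap} holds and
\[
\liminf_{n\to\infty}\,n^{1/q}e_n(K,\pi)>\gamma_p\,s^{1/q}.
\]
\end{prop}

\begin{rem}
The maximiser in \eqref{equ:gamma} solves $I_1(2\lambda)=(p-1)I_0(2\lambda)$.
For $p=3/2$ this gives $\lambda\approx0.58$ and $\gamma_p\approx1.07$.
The leading term in Theorem \ref{thm:upper} is then about $1.07\,(s/n)^{1/3}$, whereas \eqref{equ:hofstadler} is about $2.52\,M_3\,(s^2/n)^{1/3}$.
For large $s$, the functions used for the lower bound in \eqref{equ:summary} are indicators of sets of measure about $\lambda s/n$.
\end{rem}

\begin{rem}
The initial distribution does not enter the leading term.
Both theorems remain true after a burn-in of fixed length $n_0$, which replaces $\nu$ by $\nu K^{n_0}$ and does not increase $M_q$.
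\end{rem}

\begin{rem}
For fixed $s$ the two sides of \eqref{equ:summary} differ by the factor $(1-1/s)^{1/q}$, and we do not determine the exact value between them.
We also make no claim that the second term in Theorem \ref{thm:upper} is optimal.
\end{rem}

\section{Proofs}\label{sec:proofs}

We use twice that every integrable real random variable $V$ satisfies
\begin{equation}\label{equ:fourier}
\E\vert V\vert=\frac1\varpi\int_\R\frac{1-\operatorname{Re}\E e^{\ii\xi V}}{\xi^2}\,\dd\xi ,
\end{equation}
see \cite[Lemma 2]{BE65}.

We begin with the extremal problem.
Let $m$ be a finite measure on $\R$ with compact support.
Multiply the points of a Poisson process with intensity $m$ by independent standard exponential variables, add them up, and subtract the mean $\int a\,m(\dd a)$.
We call the result $Z_m$, so that
\begin{equation}\label{equ:charZ}
\E e^{\ii\xi Z_m}=\exp\int_\R\Bigl(\frac1{1-\ii\xi a}-1-\ii\xi a\Bigr)m(\dd a).
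\end{equation}
If $m=\sum_j\lambda_j\delta_{a_j}$ has finitely many atoms $a_j\neq0$, we call $\sigma_j=\lambda_ja_j$ the \emph{charge} of $a_j$ and set
\[
d=\sum_j\sigma_j,\qquad F_m(\zeta)=\sum_j\frac{\sigma_j}{\zeta-a_j}-\frac d\zeta .
\]
Continuing such exponents into the complex plane is a standard tool for L\'evy processes with completely monotone jumps, see \cite{Rog83,Kwa19}.

\begin{lem}\label{lem:contour}
Let $m\neq0$ be as above with $d\geq0$, and let $b$ be its smallest positive atom.
Then, for every $x\in[0,b]$,
\begin{equation}\label{equ:contour}
\E\vert Z_m\vert=\frac1\varpi\int_\R\bigl(1-e^{F_m(x+\ii y)}\bigr)\dd y .
\end{equation}
In particular, $\E\vert Z_{\lambda\delta_1}\vert=2\lambda e^{-2\lambda}(I_0(2\lambda)+I_1(2\lambda))$ for $\lambda>0$.
\end{lem}

\begin{proof}
In the strip $0\leq\operatorname{Re}\zeta\leq b$, with the points $0$ and $b$ removed, every term of $F_m$ has non-positive real part.
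The residues of $F_m$ add up to zero, so $F_m(\zeta)=O(\vert\zeta\vert^{-2})$ at infinity.
Thus $\vert1-e^{F_m(x+\ii y)}\vert\leq C/(1+y^2)$ in the strip.
By Cauchy's theorem the integral in \eqref{equ:contour} is the same for all $x\in(0,b)$, and by dominated convergence also for $x=0$ and $x=b$.
Its imaginary part vanishes by symmetry in $y$.
The right-hand side of \eqref{equ:charZ} is $\exp F_m(1/(\ii\xi))$, so the substitution $y=-1/\xi$ in \eqref{equ:fourier} gives \eqref{equ:contour} for $x=0$.

For $m=\lambda\delta_1$ we have $F_m(1/2+\ii y)=-\lambda/(1/4+y^2)$.
Substituting $y=\frac12\cot(\theta/2)$ and integrating by parts we get
\[
\E\vert Z_{\lambda\delta_1}\vert
=\frac2\varpi\int_0^\varpi\frac{1-e^{-2\lambda(1-\cos\theta)}}{4\sin^2(\theta/2)}\,\dd\theta
=\frac{2\lambda}\varpi\int_0^\varpi(1+\cos\theta)\,e^{-2\lambda(1-\cos\theta)}\,\dd\theta .
\]
It remains to use $I_k(x)=\varpi^{-1}\int_0^\varpi e^{x\cos\theta}\cos(k\theta)\,\dd\theta$.
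\end{proof}

Define the \emph{cost} of $m$ by $c(m)=\int\vert a\vert^p\,m(\dd a)$.
Lemma \ref{lem:contour} says that $\gamma_p$ is the supremum of $\E\vert Z_m\vert/c(m)^{1/p}$ over the measures with one atom.
The triangle inequality and $\E Z_{\lambda\delta_a}^2=2\lambda a^2$ give
\begin{equation}\label{equ:oneatom}
\E\vert Z_{\lambda\delta_a}\vert\leq c(\lambda\delta_a)^{1/p}\min\bigl\{2\lambda^{1/q},\sqrt2\,\lambda^{1/2-1/p}\bigr\}.
\end{equation}
The minimum is at most $2$ and tends to zero as $\lambda\to0$ or $\lambda\to\infty$.
Hence the maximum in \eqref{equ:gamma} exists and $\gamma_p\leq2$.

The next result shows that further atoms do not help.
We prove it by varying the L\'evy measure, a technique used for Rosenthal-type bounds by Pinelis \cite{Pin15}.
The special feature here is that the first order conditions determine the second variation.

\begin{prop}\label{prop:extremal}
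Every finite measure $m$ on $\R$ with compact support satisfies $\E\vert Z_m\vert\leq\gamma_p\,c(m)^{1/p}$.
\end{prop}

\begin{proof}
Fix $k\in\N$.
We maximise $J(m)=\E\vert Z_m\vert-c(m)$ over the measures supported on at most $k$ points of $\R\setminus\{0\}$.
Let $\alpha=p-1\in(0,1)$, so that $c(m)=\sum_j\vert\sigma_j\vert\,\vert a_j\vert^\alpha$.

\emph{Step 1: A maximiser exists.}
The supremum is positive, since $J(\delta_a)>0$ for small $a>0$.
With $c_j=\lambda_j\vert a_j\vert^p$, inequality \eqref{equ:oneatom} gives $J(m)\leq\sum_j(2c_j^{1/p}-c_j)$.
Thus the supremum is finite and the $c_j$ are bounded along a maximising sequence.
Pass to a subsequence along which the number of atoms and their signs are constant, each $c_j$ converges, and each $\lambda_j$ converges in $[0,\infty]$.
If $c_j\to0$, $\lambda_j\to0$ or $\lambda_j\to\infty$, delete the $j$-th atom.
This lowers the cost and, by \eqref{equ:oneatom}, changes $\E\vert Z_m\vert$ by $o(1)$.
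The remaining pairs $(a_j,\lambda_j)$ converge in $(\R\setminus\{0\})\times(0,\infty)$, where $J$ is continuous.
So there is a maximiser $m\neq0$.
Since $J$ is invariant under reflection, we may assume $d\geq0$.
Let $b$ be the smallest positive atom of $m$.

\emph{Step 2: There is only one positive atom.}
Suppose that $0<a<a'$ are atoms.
For $u,v\in\{a,a'\}$ and $\zeta=b/2+\ii y$ set
\[
D(u,v)=-\frac1\varpi\int_\R\frac{e^{F_m(\zeta)}}{(\zeta-u)(\zeta-v)}\,\dd y .
\]
The small perturbations below preserve $d$ and keep the positive atoms to the right of $b/2$.
So \eqref{equ:contour} applies to them with $x=b/2$.
We may differentiate under the integral, because the derivatives of the integrand are bounded by $C/(1+y^2)$.

First move the atom $u\in\{a,a'\}$, keeping its charge $\sigma$ fixed.
The derivative of $F_m(\zeta)$ is $\sigma(\zeta-u)^{-2}$, so that of $J$ is $\sigma D(u,u)-\sigma\alpha u^{\alpha-1}$.
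It vanishes at a maximum, whence
\[
D(a,a)=\alpha a^{\alpha-1},\qquad D(a',a')=\alpha (a')^{\alpha-1}.
\]
Next transfer a charge $t$, of either sign, from $a$ to $a'$.
This adds $t((a')^\alpha-a^\alpha)$ to the cost, and it adds
\[
t\Bigl(\frac1{\zeta-a'}-\frac1{\zeta-a}\Bigr)=\frac{t\,(a'-a)}{(\zeta-a)(\zeta-a')}
\]
to $F_m(\zeta)$.
The first derivative of $J$ at $t=0$ vanishes, which gives
\[
D(a,a')=\frac{(a')^\alpha-a^\alpha}{a'-a}.
\]
The second derivative of $J$ at $t=0$ is therefore
\begin{align*}
&-\frac1\varpi\int_\R e^{F_m(\zeta)}\Bigl(\frac1{\zeta-a'}-\frac1{\zeta-a}\Bigr)^2\dd y
=D(a,a)+D(a',a')-2D(a,a')\\
&\qquad=\alpha\Bigl(a^{\alpha-1}+(a')^{\alpha-1}-\frac2{a'-a}\int_a^{a'}u^{\alpha-1}\,\dd u\Bigr).
\end{align*}
This is positive because $u\mapsto u^{\alpha-1}$ is strictly convex, contradicting maximality.

\emph{Step 3: There is no negative atom.}
Suppose that $m$ has negative atoms $-b_1,\dots,-b_l$, $l\geq1$, with charges $-d_1,\dots,-d_l$.
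By Step 2 the charge of $b$ is $\sigma=d+\sum_jd_j$, and
\[
F_m(b-\zeta)=\frac d{\zeta-b}+\sum_{j=1}^l\frac{d_j}{\zeta-(b+b_j)}-\frac\sigma\zeta .
\]
The right-hand side is $F_{\widetilde m}(\zeta)$, where $\widetilde m$ has charge $d$ at $b$ and charge $d_j$ at $b+b_j$.
This measure has at most $k$ atoms.
Applying \eqref{equ:contour} to $m$ with $x=b$ and to $\widetilde m$ with $x=0$ shows that $\E\vert Z_{\widetilde m}\vert=\E\vert Z_m\vert$.
On the other hand,
\[
c(\widetilde m)=d\,b^\alpha+\sum_{j=1}^ld_j(b+b_j)^\alpha<d\,b^\alpha+\sum_{j=1}^ld_j(b^\alpha+b_j^\alpha)=c(m).
\]
So $J(\widetilde m)>J(m)$, again a contradiction.

\emph{Step 4: Conclusion.}
The maximiser has a single atom and $k$ was arbitrary.
Hence $J(m)\leq\max_{t\geq0}(\gamma_pt-t^p)$ for every finitely supported $m$.
If $\E\vert Z_m\vert=\gamma\,c(m)^{1/p}$ with $c(m)>0$, then the supremum of $J$ over the dilations of $m$ is $\max_{t\geq0}(\gamma t-t^p)$, so $\gamma\leq\gamma_p$.
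For general $m$, round the points of the Poisson process to a grid of mesh $h$.
This changes $\E\vert Z_m\vert$ by at most $2h\,m(\R)$, and the cost converges to $c(m)$ as $h\to0$.
\end{proof}

We now turn to the chain.
Until the end of the proof of Theorem \ref{thm:upper}, $K$ is reversible and satisfies Assumption \ref{ass:gap}.
The sum $\sum_{j,k=1}^nx^{\vert j-k\vert}$ is at most $n$ for $x\in[-1,0]$ and at most $2n/(1-x)$ for $x\in[0,1)$.
So the spectral theorem gives
\begin{equation}\label{equ:variance}
\E_\pi\vert S_nf-\pi(f)\vert^2\leq\frac{2s}n\norm f_2^2 .
\end{equation}
Riesz--Thorin interpolation with the trivial bound in $L^1$, exactly as in \cite[Proposition 3.2]{Hof24}, yields
\begin{equation}\label{equ:pmean}
\bigl(\E_\pi\vert S_nf-\pi(f)\vert^p\bigr)^{1/p}\leq2^{1/p}\Bigl(\frac sn\Bigr)^{1/q}\norm f_p .
\end{equation}

Fix $\tau\in(0,1]$ and set
\[
z=\tau/s,\qquad\rho=1-z,\qquad R=(\Id-\rho K)^{-1}.
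\]
The operator $R$ is positive definite on $L^2(\pi)$, it satisfies $R1=1/z$, and its norm on $L^2_0(\pi)$ is at most $s$.
Let $g$ be a bounded real function that vanishes outside a set $A$.
Identifying functions with multiplication operators, we have
\begin{equation}\label{equ:Lambda}
\Lambda:=\norm{\ind_AR\,\ind_A}_{L^2(\pi)\to L^2(\pi)}\leq s+\pi(A)/z .
\end{equation}
Let $G$ be independent of the stationary chain, with $\Prob(G>j)=\rho^j$ for $j\geq0$, and put $Y=\sum_{j=1}^Gg(X_j)$.
Let $W$ be the sum of a Poisson number, with mean $nz$, of independent copies of $Y$.
Note that $\E W=n\pi(g)$.

The following lemma bounds the fluctuations of $W$.
It uses a signed version of the classical fact that reversibility leads to mixtures of exponential laws, see \cite{Kei79}.

\begin{lem}\label{lem:blocks}
We have $\E\vert W-\E W\vert\leq\gamma_p\,n^{1/p}\Lambda^{1/q}\norm g_p$.
\end{lem}

\begin{proof}
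Let $Y_g'=\sum_{j=1}^Gg(X_j)E_j$, where the $E_j$ are standard exponential and independent of everything else.
Build $W'$ from $Y'_g$ in the same way as $W$ from $Y$.
Integrating out the exponential variables turns $W'$ into $W$, so $\E\vert W-\E W\vert\leq\E\vert W'-\E W'\vert$ by Jensen's inequality.

With $U=(1-\ii\xi g)^{-1}$ and the bounded self-adjoint operator $B_g=R^{1/2}gR^{1/2}$,
\begin{align*}
\E e^{\ii\xi Y'_g}
&=\sum_{k\geq1}z\rho^{k-1}\,\pi\bigl(U(KU)^{k-1}1\bigr)
=z\,\pi\bigl((\Id-\rho K-\ii\xi g)^{-1}1\bigr)\\
&=\pi\bigl((\Id-\ii\xi B_g)^{-1}1\bigr)
=\int_\R\frac{\beta_g(\dd a)}{1-\ii\xi a}.
\end{align*}
Here we used $R^{1/2}1=z^{-1/2}$, and $\beta_g$ is the spectral measure of $B_g$ at the function $1$, a probability measure with compact support.
Thus $Y'_g$ is distributed as the product of a standard exponential variable and an independent variable with law $\beta_g$.
Consequently $W'-\E W'$ has the law of $Z_m$ with $m=nz\beta_g$.

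The same representation holds for $\vert g\vert$, and $\vert Y'_g\vert\leq Y'_{\vert g\vert}$.
Therefore
\[
\int_\R\vert a\vert^p\beta_g(\dd a)=\frac{\E\vert Y'_g\vert^p}{\Gamma(p+1)}\leq\frac{\E(Y'_{\vert g\vert})^p}{\Gamma(p+1)}=\langle1,B_{\vert g\vert}^p1\rangle .
\]
Let $T=\vert g\vert^{1/2}R^{1/2}$.
Then $B_{\vert g\vert}^p=(T^*T)^p=T^*(TT^*)^{p-1}T$, and $TT^*\leq\Lambda\vert g\vert$ as quadratic forms.
By the L\"owner--Heinz inequality, see \cite{Ped72}, powers with exponent in $(0,1)$ preserve the order of positive semidefinite operators.
Since $T1=z^{-1/2}\vert g\vert^{1/2}$, we get
\[
\langle1,B_{\vert g\vert}^p1\rangle\leq\Lambda^{p-1}\langle T1,\vert g\vert^{p-1}T1\rangle=z^{-1}\Lambda^{p-1}\norm g_p^p .
\]
Hence $c(m)\leq n\Lambda^{p-1}\norm g_p^p$, and Proposition \ref{prop:extremal} completes the proof.
\end{proof}

If $A$ is small, then $W$ is a good substitute for the sum along the chain.
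To see this we construct an approximate eigenfunction of the Fourier-perturbed kernel, in the spirit of Nagaev's method \cite{Nag57}.

\begin{lem}\label{lem:decoupling}
If $\pi(A)\leq\tau^2$ and $s/n\leq\tau^2$, then
\[
\E_\pi\vert S_ng-\pi(g)\vert\leq\frac1n\E\vert W-\E W\vert+21\sqrt{\frac{\tau s}n}\,\norm g_2 .
\]
\end{lem}

\begin{proof}
Fix $\xi\in\R$ and set $\Sigma=nS_ng$, $\eta=\vert\xi\vert\norm g_2$ and $\omega=\tau ns\eta^2$.
The operator $Q=e^{\ii\xi g}K$ is a contraction on $L^1(\pi)$ and $L^2(\pi)$, and $\pi(Q^nv)=\E_\pi[e^{\ii\xi\Sigma}v(X_{n+1})]$.
Define
\[
h=Q1-1,\qquad\Psi=\sum_{j\geq0}\rho^jQ^jh,\qquad\kappa=z\,\pi(\Psi).
\]
From $Q^k1-1=\sum_{j<k}Q^jh$ we get $\pi(\Psi)=\E e^{\ii\xi Y}-1$.
Hence $\E e^{\ii\xi W}=e^{n\kappa}$, and also $\vert1+\kappa\vert\leq1$ and $\operatorname{Re}\kappa\leq0$.
Since $\vert h\vert\leq\vert\xi g\vert$, we have $\norm h_2\leq\eta$ and $\norm h_1\leq\tau\eta$.
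Together with $\vert\Psi\vert\leq R\vert h\vert$ this gives
\[
\norm\Psi_2\leq s\norm h_2+\norm h_1/z\leq2s\eta,\qquad\vert\kappa\vert\leq2\tau\eta .
\]
Now let
\[
u=z(\Id-K)^{-1}\bigl(\Psi-\pi(\Psi)\bigr),\qquad\chi=1+\rho\Psi+u .
\]
Then $\norm u_2\leq2\tau s\eta$ and $\norm{\chi-1}_2\leq4s\eta$.
Using $h+\rho Q\Psi=\Psi$ and $Qu=Ku+hKu$ we find
\[
Q\chi-\chi=z\Psi-(\Id-K)u+hKu=\kappa+hKu .
\]
It follows that
\[
\norm{Q\chi-(1+\kappa)\chi}_1\leq\norm h_2\norm u_2+\vert\kappa\vert\norm{\chi-1}_2\leq10\tau s\eta^2 ,
\]
and a telescoping sum yields
\[
\bigl\vert\pi(Q^n\chi)-(1+\kappa)^n\pi(\chi)\bigr\vert\leq10\omega .
\]
By the Cauchy--Schwarz inequality, \eqref{equ:variance} and $s/n\leq\tau^2$,
\[
\bigl\vert\pi(Q^n\chi)-\pi(\chi)\,\E_\pi e^{\ii\xi\Sigma}\bigr\vert
\leq\vert\xi\vert\sqrt{\operatorname{Var}_\pi\Sigma}\;\norm{\chi-1}_2
\leq\sqrt{2ns}\,\eta\cdot4s\eta\leq6\omega .
\]
Moreover, $\vert(1+\kappa)^n-e^{n\kappa}\vert\leq n\vert\kappa\vert^2/2\leq2\omega$ and $\vert\pi(\chi)-1\vert^2\leq16s^2\eta^2\leq16\omega$.
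If $\omega\leq1/64$, then $\vert\pi(\chi)\vert\geq1/2$, and these estimates show that the characteristic functions of $\Sigma$ and $W$ differ by at most $34\omega$.
So in all cases
\[
\bigl\vert\E_\pi e^{\ii\xi\Sigma}-\E e^{\ii\xi W}\bigr\vert\leq\min\{2,128\omega\}.
\]
As $\Sigma$ and $W$ have the same mean, this bound also holds after centring.
By \eqref{equ:fourier} their absolute central moments differ by at most
\[
\frac1\varpi\int_\R\min\bigl\{2\xi^{-2},128\,\tau ns\norm g_2^2\bigr\}\,\dd\xi=\frac{64}\varpi\sqrt{\tau ns}\,\norm g_2 .
\]
Division by $n$ gives the claim.
\end{proof}

The upper bound now follows by truncating $f$ and averaging over the starting time.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\norm f_p\leq1$ and $\phi=\dd\nu/\dd\pi$.
The measure $\nu K^j$ has density $K^j\phi$, so $\E_\nu\vert f(X_j)\vert\leq M_q$ for all $j$.
Since $M_q\geq1$, the error is at most $2M_q$, which settles the case $n<s$.
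For $n\geq s$ put
\[
\varepsilon=s/n,\qquad\tau=\varepsilon^{1-p/2},\qquad\Delta=(\tau\varepsilon)^{1/q}=\varepsilon^{\delta+1/q},
\]
and note that $\varepsilon\leq\tau^2\leq1$.

Let $A=\{\tau^{-2}<\vert f\vert^p\leq(\tau\varepsilon)^{-1}\}$, so that $\pi(A)\leq\tau^2$.
Write $f=f_0+g+f_1$, where $g=f\ind_A$ and $f_0=f\ind_{\{\vert f\vert^p\leq\tau^{-2}\}}$.
Then
\[
\norm{f_0}_2\leq\tau^{1-2/p}=\frac\Delta{\sqrt\varepsilon},\qquad
\norm g_2\leq(\tau\varepsilon)^{1/2-1/p}=\frac\Delta{\sqrt{\tau\varepsilon}},\qquad
\norm{f_1}_1\leq\Delta .
\]
Under $\Prob_\pi$ the error for $f_0$ is at most $\sqrt2\Delta$ by \eqref{equ:variance}, and that for $f_1$ is at most $2\Delta$.
Applying Lemmas \ref{lem:blocks} and \ref{lem:decoupling} to $g$ we obtain
\begin{equation}\label{equ:stationary}
\E_\pi\vert S_nf-\pi(f)\vert\leq\gamma_p(\Lambda/n)^{1/q}+25\Delta .
\end{equation}

To pass from $\pi$ to $\nu$, let $L=\lceil s/\sqrt\tau\rceil$ and $\overline K=L^{-1}\sum_{j=0}^{L-1}K^j$.
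Shifting time by $j$ adds or removes at most $2j$ terms of $nS_nf$.
Averaging over $0\leq j<L$ gives
\[
\E_\nu\vert S_nf-\pi(f)\vert\leq\E_\pi\bigl[\overline K\phi(X_1)\,\vert S_nf-\pi(f)\vert\bigr]+\frac{L-1}nM_q ,
\]
where $(L-1)/n\leq\varepsilon/\sqrt\tau\leq\sqrt{\tau\varepsilon}\leq\Delta$.
On $L^2_0(\pi)$ we have $\overline K=L^{-1}(\Id-K^L)(\Id-K)^{-1}$.
So the norm of $\overline K-\Pi$ is at most $2s/L\leq2\sqrt\tau$ on $L^2(\pi)$, and it is at most $2$ on $L^\infty(\pi)$.
By interpolation, $\norm{\overline K\phi-1}_q\leq2\tau^{1/q}M_q$.
H\"older's inequality and \eqref{equ:pmean} show that replacing $\overline K\phi$ by $1$ costs at most $4M_q\Delta$.
With \eqref{equ:stationary} we arrive at
\begin{equation}\label{equ:final}
\E_\nu\vert S_nf-\pi(f)\vert\leq\gamma_p(\Lambda/n)^{1/q}+30M_q\Delta .
\end{equation}
Finally, \eqref{equ:Lambda} gives $\Lambda/n\leq\varepsilon+\tau\varepsilon$, so the first term is at most $\gamma_p\varepsilon^{1/q}+2\Delta$.
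\end{proof}

For the lower bound we average over random integrands, following Bakhvalov's method, see \cite{Nov88}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We realise the chain with a sequence of independent coins that show heads with probability $r$.
Whenever the chain is at some $x\in H$, the next coin is used.
On heads the chain stays at $x$, and on tails it moves according to $(K(x,\cdot)-r\delta_x)/(1-r)$.
The tails cut the time spent in $H$ into runs.
The chain is constant on each run, and the run lengths $G_1,G_2,\dots$ are independent with $\Prob(G_i>j)=r^j$.
Let $\ell_1,\dots,\ell_{N_n}$ be the lengths of the runs up to time $n$, where only the last one may be incomplete.
Assumption \ref{ass:gap} makes the stationary chain ergodic, and $\nu\ll\pi$.
So the proportion of time spent in $H$ tends to $\pi(H)$, and $N_n/n\to(1-r)\pi(H)$ almost surely.

Fix $\lambda>0$, let $\theta=r/(1-r)$, and take $n$ so large that $t=\lambda\theta/(n\pi(H))\leq1$.
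Split $H$ into $k$ cells of equal measure.
Let $A$ be the random union that contains each cell with probability $t$, independently of the other cells and of the chain.
Then
\[
nS_n\ind_A=\sum_{i=1}^{N_n}\ell_i\,\epsilon_i ,
\]
where $\epsilon_i$ indicates whether the cell of the $i$-th run was chosen.
Let $\epsilon_1',\epsilon_2',\dots$ be further independent Bernoulli variables with mean $t$, and put $V_n=\sum_{i\leq N_n}\ell_i\epsilon_i'$.
Condition on the runs.
If those in one cell have total length $\ell$, their contribution to $V_n$ is a convex combination of the variables $\ell\epsilon_i'$.
Each of these has the law of the contribution of that cell to $nS_n\ind_A$.
Different cells contribute independently, so Jensen's inequality, applied cell by cell, gives
\begin{align*}
\E\vert V_n-\lambda\theta\vert
&\leq\E\vert nS_n\ind_A-\lambda\theta\vert\\
&\leq n\,e_n(K,\nu)\,\E\bigl[\pi(A)^{1/p}\bigr]+\E\vert n\pi(A)-\lambda\theta\vert .
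\end{align*}
As $k\to\infty$ we have $\pi(A)\to\lambda\theta/n$ in probability.
Therefore
\begin{equation}\label{equ:lower}
n^{1/q}e_n(K,\nu)\geq(\lambda\theta)^{-1/p}\,\E\vert V_n-\lambda\theta\vert .
\end{equation}

For $x\in[0,1]$ the law of large numbers shows that, almost surely,
\[
\prod_{i=1}^{N_n}\bigl(1+t(x^{\ell_i}-1)\bigr)\longrightarrow\exp\bigl(\lambda r(\E x^{G_1}-1)\bigr).
\]
So $V_n$ converges in law to a compound Poisson variable $V$ with rate $\lambda r$ and jumps distributed as $G_1$.
Let $\mathcal N$ be a Poisson process of rate one and $E$ an independent standard exponential variable.
Then $\Prob(\mathcal N(\theta E)\geq j)=r^j$.
Thus $\mathcal N(\theta E)$ is non-zero with probability $r$, and in that case it has the law of $G_1$.
It follows that $V$ has the law of $\mathcal N(\theta(Z_{\lambda\delta_1}+\lambda))$, with $\mathcal N$ independent of $Z_{\lambda\delta_1}$.
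By Fatou's lemma and Jensen's inequality,
\[
\liminf_{n\to\infty}\E\vert V_n-\lambda\theta\vert\geq\E\vert V-\lambda\theta\vert\geq\theta\,\E\vert Z_{\lambda\delta_1}\vert .
\]
We insert this in \eqref{equ:lower}, use Lemma \ref{lem:contour}, and maximise over $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:metropolis}]
(a) The sampler is reversible.
At $x$ it accepts a proposal $y\sim\mu$ with probability $\min\{1,w(y)/w(x)\}$.
We may assume $w\leq s_*$ everywhere, and then $K(x,\cdot)\geq\pi/s_*$, as in \cite{MT96}.
So $K$ has norm at most $1-1/s_*$ on $L^2_0(\pi)$, and Theorem \ref{thm:upper} applies with $s=s_*$.
The total acceptance probability at $x$ is at most $1/w(x)$.
Hence Theorem \ref{thm:lower} applies with every $r\in(0,1-1/s_*)$, and we let $r\to1-1/s_*$.
For $s_*=1$ the lower bound is trivial.

(b) The lower bound follows in the same way, and by Theorem \ref{thm:upper} it forces $s_*<\infty$.
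Let $s'>s_*$.
By Weyl's theorem on compact perturbations, the essential spectrum of $K$ lies in $[0,1-1/s_*]$.
So the spectral projection $P$ of $K$ for the interval $(1-1/s',1)$ has finite rank, and
\[
R\leq s'\Id+sP+\Pi/z .
\]
Let $v_1,\dots,v_l$ be an orthonormal basis of the range of $P$.
In \eqref{equ:final} we have $\pi(A)\leq\tau^2$, and thus
\[
\Lambda\leq s'+s\sum_{j=1}^l\norm{\ind_Av_j}_2^2+s\tau .
\]
As $n\to\infty$ the last two terms tend to zero, uniformly in $f$, and so does $n^{1/q}\Delta$.
Letting $s'\to s_*$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonreversible}]
For $L\geq3$ let $\pi$ be the uniform distribution on $[0,1]\times\{1,\dots,L\}$.
The chain moves from $(x,j)$ to $(x,j+1)$ if $j<L$, and from $(x,L)$ to $(x',1)$ with a fresh uniform $x'$.
The space $L^2_0(\pi)$ is the orthogonal sum of two invariant subspaces.
On the centred functions of $j$ alone, $K$ is a cyclic shift, and the smallest singular value of $\Id-K$ is $2\sin(\varpi/L)$.
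On the functions with $\int_0^1f(x,j)\,\dd x=0$ for all $j$, the operator $\Id-K$ acts in the variable $j$ as the $L\times L$ matrix with $1$ on the diagonal and $-1$ directly above it.
Its singular values are $2\sin((2k-1)\varpi/(4L+2))$, $k=1,\dots,L$.
So Assumption \ref{ass:gap} holds with
\[
s=\frac1{2\sin(\varpi/(4L+2))},\qquad\text{and}\qquad\frac Ls\to\frac\varpi2\quad\text{as }L\to\infty .
\]

The first $n$ states contain at most $n/L+2$ uniform draws.
For $A=[0,t]\times\{1,\dots,L\}$ this gives
\[
\E_\pi\vert S_n\ind_A-t\vert=2\,\E_\pi(t-S_n\ind_A)_+\geq2t(1-t)^{n/L+2}.
\]
Dividing by $\norm{\ind_A}_p=t^{1/p}$ and choosing $t=L/(qn)$ we obtain
\begin{equation}\label{equ:pipeline}
\liminf_{n\to\infty}\,n\,e_n(K,\pi)^q\geq\frac{2^q}q\cdot\frac Le .
\end{equation}

It remains to bound $\gamma_p$.
Let $\psi(x)=e^{-x}(I_0(x)+I_1(x))$, so that $\psi(0)=1$ and $\psi'(x)=-e^{-x}I_1(x)/x$.
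Since $I_0(x)=I_2(x)+2I_1(x)/x\leq(1+2/x)I_1(x)$, we get $\psi'(x)/\psi(x)\leq-1/(2+2x)$.
Hence $\psi(x)\leq(1+x)^{-1/2}$, and for $q\geq3$,
\[
\gamma_p^q\leq2^q\max_{\lambda>0}\frac\lambda{(1+2\lambda)^{q/2}}=\frac{2^q}q\Bigl(1-\frac2q\Bigr)^{q/2-1}\leq\frac{2^q}q\cdot\frac1{\sqrt3}.
\]
Because $\sqrt3\,\varpi>5.44>2e$, we have $L/e>s/\sqrt3$ for large $L$.
The right-hand side of \eqref{equ:pipeline} then exceeds $\gamma_p^q\,s$.
\end{proof}

\end{document}
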